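# Multi-armed Bandits: Competing with Optimal Sequences in Recurring Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds for bandits usually require each round to resemble the previous one. We only ask that it resemble *some* earlier round. The resulting *recurrent variation* $W_T$ is at most one plus the usual variation $V_T$, and at most twice the Lempel–Ziv complexity of the mean sequence. We consider an oblivious adversary, independent bounded losses and a fixed number of arms. When $W_T$ is known, the minimax regret is $\tilde\Theta(T^{2/3}W_T^{1/3})$, as it is for $V_T$.

Our main result concerns unknown $W_T$. We give an exponential-time algorithm with expected regret $\tilde O(T^{3/4}W_T^{1/4})$. We prove that the exponent $1/4$ cannot be improved, even if an additive term $T^{\alpha}$ with any $\alpha<1$ is allowed. Hence prior knowledge, which is free for $V_T$, has a polynomial price for $W_T$. Another tuning of the algorithm keeps the optimal rates in $V_T$ and in the number of changes, and also guarantees $\tilde O(T^{5/6}W_T^{1/6})$. The exponent $1/6$ is optimal among algorithms with $\tilde O(\sqrt T)$ regret in stationary environments. The main tool is a statistical test that exposes the errors of a forecaster by finding repetitions in a sparse, noisy sample.

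## 1 Introduction

In the non-stationary Multi-Armed Bandit (MAB) problem, the mean losses $\mu_t\in[0,1]^k$ change over time, and the player competes with the best arm of every round. Sublinear regret requires some regularity. The standard measures are the number $S_T$ of rounds in which $\mu_t\ne\mu_{t-1}$, and the variation $V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty$ of [5].

Anava and Karnin [3] asked when one can do better than linear regret without knowing how regular the environment is. For two arms they obtained $\tilde O(T^{0.771}+T^{0.82}V_T^{0.18})$. Later work reached the optimal rates $\tilde O(\sqrt{T(S_T+1)})$ and $\tilde O(\sqrt T+T^{2/3}V_T^{1/3})$ with no prior knowledge [4, 8, 20].

These bounds are vacuous for an environment that merely alternates between two distant vectors. They are also vacuous for many seasonal environments, and for ones that replay pieces of their past. We therefore let each round be compared with an earlier round of our choice, and charge one unit whenever the time lag changes.

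A *lag sequence* is $d=(d_2,\dots,d_T)$ with $1\le d_t<t$. Let $\rho(d)$ be its number of *runs*, that is, maximal intervals on which it is constant. The *recurrent variation* is

$$
W_T=\min_d\{\rho(d)+\omega(d)\},\qquad \omega(d)=\sum_{t=2}^T\|\mu_t-\mu_{t-d_t}\|_\infty .\tag{1}
$$

**Theorem** (Informal). *Fix the number of arms, and assume an oblivious adversary and independent losses. Algorithm 1 takes a budget $B\in[\sqrt T,T]$ and knows nothing about $S_T$, $V_T$ or $W_T$. Its expected regret is*

$$
\tilde O\Big(B+\min\Big\{\sqrt{TS_T},\ \ T^{2/3}V_T^{1/3},\ \ T^{3/4}W_T^{1/4}+TW_T^{1/6}B^{-1/3}\Big\}\Big).
$$

*Among algorithms with regret at most $B$ in stationary environments, the last expression is optimal up to a factor $T^{o(1)}$ in the range $W_T\ge\max\{T^{7/8},60\sqrt{BT}\}$.*

Three budgets are of particular interest. The two bounds in each row hold simultaneously, up to logarithms.

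| $B$ | Regret in terms of $V_T$ | Regret in terms of $W_T$ |
|---|---|---|
| $T^{1/2}$ | $T^{1/2}+T^{2/3}V_T^{1/3}$ | $T^{5/6}W_T^{1/6}$ |
| $T^{2/3}$ | $T^{2/3}(1+V_T)^{1/3}$ | $T^{5/6}+T^{3/4}W_T^{1/4}$ |
| $T^{3/4}$ | $T^{3/4}+T^{2/3}V_T^{1/3}$ | $T^{3/4}W_T^{1/4}$ |

### 1.1 Model and Motivation

There are $k$ arms and a known horizon $T$, with $2\le k\le T$. The loss vectors $\ell_t\in[0,1]^k$ are independent across rounds. Their distributions are fixed in advance and have means $\mu_t$. In round $t$ the player pulls $i_t$ and sees only $\ell_t(i_t)$. The regret is

$$
\mathcal R_T=\sum_{t=1}^T g_t(i_t),\qquad g_t(i)=\mu_t(i)-\min_j\mu_t(j).
$$

An environment is *stationary* if $\mu_t$ is constant.

Taking $d\equiv1$ gives $1\le W_T\le1+V_T\le T$. A sequence of period $p$ has $W_T\le p+1$, and any drift from one period to the next adds only its own size.

More generally, split a sequence $\nu$ into intervals called *phrases*. Each phrase is either a single round or satisfies $\nu_t=\nu_{t-d}$ throughout, for one lag $d$ smaller than its first round. The least number of phrases is the Lempel–Ziv complexity $z(\nu)$ [21]. A phrase contributes at most one run and one unit to $\omega$, so $W_T\le2z(\mu)$. Our bounds thus apply to every mean sequence that Lempel–Ziv compresses well, even though the player never sees that sequence.

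### 1.2 Our Techniques

**Why local tests do not suffice.** Algorithms that adapt to $V_T$ look for an interval on which an average has moved. A recurring signal can have the expected average on every interval, up to sampling error. The next two examples give the intuition for our exponents.

**Example 1.** *An apparently inferior arm is perturbed by $\pm\delta$. The signs come in blocks of length $m$, drawn from a large library, so $W_T\approx T/m$. Until the library is learned, the only evidence is that two blocks may be noisy copies of one another. Copies have correlation about $\delta^2$ per round, which is noticeable only if $m\delta^4\ge1$. Thus a perturbation of size $\delta\approx(W_T/T)^{1/4}$ stays hidden.*

**Example 2.** *If long patterns are assembled from shorter ones, the library can hold about $W_T$ patterns of every length. A budget $B$ buys $B/\delta$ pulls of the inferior arm, or $B\delta^3$ windows of length $\delta^{-4}$. By the birthday bound, no two of them agree unless $B\delta^3\ge\sqrt{W_T}$. Thus $\delta\approx W_T^{1/6}B^{-1/3}$ stays hidden.*

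**Our statistical tests (informal presentation).** Suppose observations $X_s,X_t$ have means $\mu_s,\mu_t$ and forecasts $a_s,a_t$. Then $(X_s-a_s)^2+(X_t-a_t)^2-(X_s-X_t)^2$ has expectation

$$(\mu_s-a_s)^2+(\mu_t-a_t)^2-(\mu_s-\mu_t)^2 .$$

The unknown noise variances cancel. The result never exceeds the squared forecast error, and equals it when one round is a copy of the other. We sum this statistic over pairs of sampled windows and raise the exploration rate when many disjoint pairs expose an error. The algorithm never estimates $W_T$.

**Sampling according to the gap.** To keep the optimal classical rates, we sample an arm less often when its forecast gap is large. Two copies of a pattern may then be observed at different positions. We show that such a mismatch usually implies a still larger forecast error. A suitable choice of error scale makes these larger errors rare enough to discard.

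### 1.3 Related Work

The rate $\Theta(T^{2/3}V_T^{1/3})$ for known variation is from [5]. Our scheme of testing and restarting follows [3], and random sampling at all time scales comes from [4, 8, 20]. Suk and Kpotufe [19] count only significant changes of the best arm. Zhang [22] attains near-optimal switching regret for an unknown number of switches against oblivious adversaries. All these guarantees can be linear while $W_T\le3$.

Recurrence has been studied for periodic means [7] and for tracking a mean that returns to earlier values [11]. Min and Russo [15] bound Bayesian regret by the entropy rate of the optimal action, given the prior. Marinov and Zimmert [14] prove that adaptation has a price for general policy classes and against adaptive adversaries. Our lower bounds use two arms, no contexts and an oblivious adversary. We know of no earlier bounds for an unknown measure such as (1).

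We borrow several tools. Sampling inversely to a forecast gap is from [1, 10], and comparisons of true and forecast gaps such as (5) below go back to [2]. The hybrid argument in Appendix D follows the analysis of cascade constructions in cryptography [6].

**Earlier tests.** Removing an unknown variance by differencing is classical [17]. Kong and Valiant [13] estimate a residual error with fewer samples than learning requires, and [9] uses this idea for model selection in linear bandits. In those works the features are observed, whereas our pairing of rounds is hidden. Raskhodnikova et al. [16] estimate Lempel–Ziv complexity from noiseless queries. Claim 2.2 is an approximate version of their bound on the number of distinct substrings.

## 2 Competing with Recurring Sequences

Let $\Lambda=C_0k^2\log T$, where $C_0$ is a large absolute constant. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $x\le\Lambda^cy$ for an absolute constant $c$. "With high probability" (w.h.p.) means with probability at least $1-T^{-10}$. We drop the subscripts of $S_T,V_T,W_T$ in proofs, and write $\mathcal G=\{0,1/T,\dots,1\}$.

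**Definition 2.1.** *(scales, windows, cells)* The *scales* are $m=1,2,4,\dots,m^*$, where $m^*$ is the least power of two that is at least $T$. The *window* $w_s$ of scale $m$ is $\{s,\dots,s+m-1\}$. Two windows inside $[T]$ are *twins* if
$$\operatorname{dist}(s,t):=\sum_{u=0}^{m-1}\|\mu_{s+u}-\mu_{t+u}\|_\infty\le2.$$
The *cells* of scale $m$ are the sets $\{jm+1,\dots,(j+1)m\}$. The *span* of a cell is its union with the next cell.

A window that starts in a cell lies in the span of that cell. The following claim is proved in Appendix A.

**Claim 2.2.** *The windows of scale $m$ inside $[T]$ can be partitioned into at most $2mW_T$ classes of pairwise twins.*

### 2.1 Statistical Tests for Identifying Forecast Errors

Fix an arm $i$, an interval $I\subseteq[T]$, a *visible* set $O\subseteq I$ and forecasts $a_t\in[0,1]$. For $t\in O$, let $X_t\in[0,k]$ be independent random variables with means $\mu_t(i)$. Put
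$$r_t=\mu_t(i)-a_t,\qquad E(J)=\sum_{t\in J\cap O}r_t^2 .$$
Every cell of every scale is *marked* with probability $q\le1/2$, independently of everything else. The tests use a threshold $\tau\ge1$ and read $X_t$ only in spans of marked cells.

> **TEST 1 (the local test).** Flag a marked cell of scale $m$ if there are $v\in\mathcal G$ and an interval $J\subseteq I$, of length at most $m$ and starting in the cell, such that
> $$D(J,v):=\sum_{t\in J\cap O}\big[(X_t-a_t)^2-(X_t-v)^2\big]\ge3\Lambda .$$
> **Fire** if at least $\tau$ cells are flagged in total.

> **TEST 2 (the recurrence test).** For windows $w_s,w_t\subseteq I$ of scale $m$ with $s<t$, let
> $$Z(s,t)=\sum_{\substack{0\le u<m\\ s+u,\,t+u\in O}}\big[(X_{s+u}-a_{s+u})^2+(X_{t+u}-a_{t+u})^2-(X_{s+u}-X_{t+u})^2\big].$$
> If $Z(s,t)\ge2\Lambda\sqrt m$ and the cells containing $s$ and $t$ are marked, join these cells by an edge. Loops are allowed.
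> **Fire** if some scale $m$ has at least $\tau/\sqrt m$ vertex-disjoint edges.

**Claim 2.3.**

1. *The probability that either test fires is at most $2\Lambda qE(I)/\tau+T^{-10}$.*
2. *W.h.p., TEST 1 fires or $E(I)\lesssim\tau/q+1+\min\{S_T,T^{1/3}V_T^{2/3}\}$.*
3. *Let $\theta\in(0,1]$, $F\subseteq O$ and $F'\subseteq I$, with $|r_t|\ge\theta$ on $F$. Suppose that all twins $w_s,w_t\subseteq I$ with $s<t$, at every scale $m$, satisfy*
$$
\#\{u<m: s+u\in F,\ t+u\in O\}\ge\tfrac12|F\cap w_s|-|F'\cap w_t|-\Lambda\sqrt m/\theta .\tag{2}
$$
*Then w.h.p., TEST 2 fires or*
$$
\theta^2\big(|F|-8\Lambda|F'|\big)\lesssim\frac\tau q+\sqrt{TW_T}+\Big(\frac{T\sqrt{W_T}}{q}\Big)^{1/2}+\Big(\frac{TW_T\tau}{q^2}\Big)^{1/3}.\tag{3}
$$

Condition (2) says that errors are usually visible in twin windows, apart from an exceptional set $F'$. The claim is proved in Appendix B.

### 2.2 Algorithm and Analysis

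Each arm has a forecaster that runs exponential weights over all sequences $\nu\in\mathcal G^T$. For arm $i$, the weight of $\nu$ is
$$T^{-4z(\nu)}\exp\Big(-\tfrac12\sum_s(\ell_s(i)-\nu_s)^2\Big),$$
where $s$ ranges over the arm's earlier *training rounds* in the current block. The forecast $a_t(i)$ is the weighted average of $\nu_t$.

> **Algorithm 1.** **Input:** $B\in[\sqrt T,T]$. Let $\gamma$ be the least integer power of two with $\gamma\ge B/T$.
>
> **At the start $t_0$ of each block:** reset the forecasters and set $\tau=16\Lambda^3\gamma^2T$. The *levels* are $\Delta\in\{\gamma,2\gamma,\dots,1\}$. For each level, mark every cell independently with probability $q_\Delta=\gamma/(2\Delta)$.
>
> **In each round $t$:**
> 1. Let $\hat g_t(i)=a_t(i)-\min_ja_t(j)$. Let $\Delta_t(i)$ be the least level that is at least $\hat g_t(i)$, and let $p_t(i)=\gamma/\Delta_t(i)$.
> 2. Draw $b_t\in\{0,1\}$, $J_t\in[k]$ and $U_t\in[0,1]$ uniformly and independently.
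> 3. If $b_t=0$ and $U_t\le p_t(J_t)$, pull $J_t$. This is a training round for that arm.
> 4. If $b_t=1$ and $t$ lies in the span of a cell marked at a level $\Delta\ge\Delta_t(J_t)$, pull $J_t$.
> 5. In all other cases, pull an arm minimizing $a_t$.
> 6. For every arm $i$ and level $\Delta$, run both tests with the marks of level $\Delta$ and
> $$I=[t_0,t],\qquad O=\{s\in I:b_s=1,\ \Delta_s(i)\le\Delta\},\qquad X_s=k\,\mathbf 1\{J_s=i\}\,\ell_s(i).$$
> If a test fires and $\gamma<1$, double $\gamma$ and start a new block.

Step 4 ensures that every $X_s$ read by a test is known to the player.

**Theorem 2.4.** *In the model of Section 1.1, Algorithm 1 satisfies $\mathbb E\mathcal R_T\lesssim B+\Psi$, where*
$$
\Psi=\min\Big\{\sqrt{TS_T},\ \ T^{2/3}V_T^{1/3},\ \ T^{3/4}W_T^{1/4}+TW_T^{1/6}B^{-1/3}\Big\}.
$$
*If $B\ge T^{2/3}W_T^{1/3}$, then also $\mathbb E\mathcal R_T\lesssim B$.*

*Proof sketch.* While the tests are silent, Claim 2.3 bounds the forecast errors that can affect our decisions. Each block therefore costs $\tilde O(\gamma T+\Psi)$. Once $\gamma T$ exceeds the regret attainable with prior knowledge, the forecasters are accurate and a further doubling has probability at most $1/4$. The full proof is in Appendix C. $\square$

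Since $W_T\le1+V_T$, the lower bound of [5] applies to $W_T$ as well. For fixed $k$ and a known bound $W\in[2,T]$ on $W_T$, the minimax regret is thus $\tilde\Theta(T^{2/3}W^{1/3})$. The next theorem, proved in Appendix D, shows what is lost without such a bound.

**Theorem 2.5.** *There is an absolute constant $c>0$ such that the following holds for all large $T$. Let $B\ge\sqrt T$ and $60\sqrt{BT}\le W\le T$. Consider any algorithm whose expected regret is at most $B$ in every stationary environment.*

1. *Some environment with $W_T\le W$ forces $\mathbb E\mathcal R_T\ge c\,T^{3/4}W^{1/4}$.*
2. *If also $W\ge T^{7/8}$, some environment with $W_T\le W$ forces $\mathbb E\mathcal R_T\ge c\,e^{-2\sqrt{\log T}}\,TW^{1/6}B^{-1/3}$.*

**Corollary 2.6.** *Fix $k$. The largest $\beta$ for which one algorithm guarantees $\mathbb E\mathcal R_T=\tilde O(T^\alpha+T^{1-\beta}W_T^\beta)$ in all environments, for some $\alpha<1$, is $1/4$. Among algorithms with regret $\tilde O(\sqrt T)$ in stationary environments, it is $1/6$.*

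*Proof.* Theorem 2.4 attains these exponents with $B=T^{3/4}$ and $B=\sqrt T$. Conversely, a guarantee with $\beta>0$ gives stationary regret at most $T^{\alpha'}$ for some $\alpha'<1$. Take $W=T^{1-\varepsilon}$ with $\varepsilon>0$ small. The two parts of Theorem 2.5 give regret $\Omega(T^{1-\varepsilon/4})$ and $T^{1-\varepsilon/6-o(1)}$, respectively. Both exceed $T^\alpha$ by a polynomial factor, which forces $\beta\le1/4$ and $\beta\le1/6$. $\square$

## A Analysis of the Recurrent Variation

*Proof of Claim 2.2.* Take an optimal lag sequence $d$. If $s\ge2$ and $d$ is constant on $w_s$, make $w_{s-d_s}$ the parent of $w_s$, with edge length $\operatorname{dist}(s,s-d_s)$. This defines a forest. It has at most $1+(\rho(d)-1)(m-1)\le m\rho(d)$ roots, and its total length is at most $m\,\omega(d)$.

Choose a maximal set of windows at pairwise distance greater than 1. A tree containing $n\ge2$ of them has length at least $n/2$, because a closed walk traversing each edge twice visits them all. The set therefore has at most $m\rho(d)+2m\omega(d)\le2mW$ elements. Assign every window to a chosen window within distance 1. $\square$

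The difficulty of forecasting is measured by
$$
\Gamma=\max_i\min_{\nu\in\mathcal G^T}\Big\{z(\nu)+\sum_t(\mu_t(i)-\nu_t)^2\Big\}.
$$

**Lemma A.1.** $\Gamma\lesssim\min\{1+S,\ 1+T^{1/3}V^{2/3},\ T^{1/3}W^{2/3}\}$.

*Proof.* For the first bound, round the means to $\mathcal G$ and use two phrases for each constant stretch.

For the others, fix a lag sequence $d$ and $\varepsilon>0$. Set $h_1=0$ and $h_t=h_{t-d_t}+\|\mu_t-\mu_{t-d_t}\|_\infty$. Split the real line into intervals of length $\varepsilon$, with a uniformly random shift. Call $t$ *fresh* if $t=1$ or if $h_t$ and $h_{t-d_t}$ lie in different intervals. Some shift gives at most $1+\omega(d)/\varepsilon$ fresh rounds.

At fresh rounds let $\nu_t$ be $\mu_t(i)$ rounded to $\mathcal G$, and elsewhere let $\nu_t=\nu_{t-d_t}$. Following the lags back to the nearest fresh round shows that $|\nu_t-\mu_t(i)|\le\varepsilon+1/T$. Moreover, $z(\nu)\le1+\rho(d)+2\omega(d)/\varepsilon$. Optimizing $\varepsilon$ gives
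$$\Gamma\le2+\rho(d)+4T^{1/3}\omega(d)^{2/3}.$$
Apply this to $d\equiv1$ and to an optimal $d$, using $1\le W\le T$. $\square$

## B Analysis of the Statistical Tests

Write $\mu_t$ for $\mu_t(i)$ in the next two displays, and let $\xi_t=X_t-\mu_t$. We have
$$
D(J,v)=E(J)-\sum_{t\in J\cap O}(\mu_t-v)^2+2\sum_{t\in J\cap O}\xi_t(v-a_t).
$$
By Hoeffding's inequality, the last term is at most $\frac14\sum_{J\cap O}(v-a_t)^2+\Lambda$ in absolute value w.h.p. Note also that $(v-a_t)^2\le2r_t^2+2(\mu_t-v)^2$.

The summand of $Z$ for two rounds $s<t$ equals
$$
r_s^2+r_t^2-(\mu_s-\mu_t)^2+2\xi_s(\mu_t-a_s)+2\xi_t(X_s-a_t).
$$
Summed along the windows, each of the last two terms is a martingale with increments at most $2k^2$. This holds even if the windows overlap. Let $\bar Z$ denote the sum of the other terms.

By Azuma's inequality and a union bound, the following hold for all intervals, values $v$ and pairs of windows, except with probability $T^{-11}$:

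$$
\begin{gathered}
\tfrac12E(J)-\tfrac32\sum_{t\in J}(\mu_t(i)-v)^2-\Lambda\ \le\ D(J,v)\ \le\ \tfrac32E(J)+\Lambda,\\
|Z(s,t)-\bar Z(s,t)|\le\Lambda\sqrt m .
\end{gathered}\tag{4}
$$

This event is independent of the marks, and we assume it below. We also use the Chernoff bound in this form: a sum of independent indicators is at least half its mean minus $\Lambda$, except with probability $e^{-\Lambda}$.

*Proof of Claim 2.3, part 1.* By (4), the span of a flagged cell has $E\ge1$. Every edge of scale $m$ has an endpoint whose span has $E\ge\Lambda\sqrt m/2\ge\sqrt m$. So if either test fires, the sum of $E$ over the spans of all marked cells is at least $\tau$. Each round lies in at most two spans per scale, so this sum has expectation at most $2\Lambda qE(I)$. Markov's inequality finishes the proof. $\square$

*Proof of part 2.* We first split $I$ into $P\lesssim1+\min\{S,T^{1/3}V^{2/3}\}$ pieces, each satisfying $\sum(\mu_t(i)-v)^2\le\Lambda$ for some $v\in\mathcal G$. For the bound in $S$, cut at the changes. For the bound in $V$, let $\varepsilon=\max\{(V/T)^{1/3},T^{-1/2}\}$. Cut so that each piece has variation at most $\varepsilon$ and length at most $\lceil\varepsilon^{-2}\rceil$. This takes at most $1+V/\varepsilon+T\varepsilon^2$ pieces.

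Split each piece greedily into intervals with $11\Lambda\le E(J)\le11\Lambda+1$, leaving a remainder with $E<11\Lambda$. If this gives $n$ intervals in total, then $E(I)\le12\Lambda(n+P)$. By (4), each interval has $D(J,v)\ge3\Lambda$ for some $v$.

Assign $J$ to the cell containing its first round, at the scale with $m/2<|J|\le m$. At most two intervals share a cell. So w.h.p. at least $qn/4-\Lambda$ cells are flagged. If the test is silent, then $n\lesssim\tau/q$. $\square$

*Proof of part 3.* Put $h_m=24\Lambda\sqrt m/\theta^2$. Call a window of scale $m$ *hot* if it contains at least $h_m$ points of $F$. Call it *clean* if it contains at most $h_m/4$ points of $F'$. Let $mn_m$ be the number of hot clean windows inside $I$, so that $n_m\le T/m$.

**Reduction to hot windows.** Consider the dyadic intervals of lengths at most $m^*$ in a uniformly shifted grid on $\mathbb Z$. No singleton is hot. Hence each point of $F$ lies in a non-hot interval of length $m^*$, or in a non-hot half of a hot interval. At most two intervals of length $m^*$ meet $I$. A given window of scale $m$ belongs to the grid with probability $1/m$.

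At most $2m$ hot windows are not contained in $I$, and at most $4m|F'|/h_m$ windows are not clean. Averaging over the shift gives
$$
|F|\le2h_{m^*}+\sum_m2h_m\Big(n_m+2+\frac{4|F'|}{h_m}\Big).
$$
Therefore
$$
\theta^2(|F|-8\Lambda|F'|)\lesssim\sqrt T+\max_m\sqrt m\,n_m .
$$

**Hot clean twins produce edges.** For two such twins, the left side of (2) is at least $h_m/2-h_m/4-h_m/24\ge h_m/6$. Their squared mean differences sum to at most 2. Thus $\bar Z\ge4\Lambda\sqrt m-2$, and (4) gives $Z\ge2\Lambda\sqrt m$.

**Counting edges.** Fix $m$ with $n_m\ge8W$, and set
$$c=\lfloor\min\{n_m/(4W),\,1/q\}\rfloor\ge2 .$$
We build disjoint groups of cells. While more than $2mWc$ hot clean windows start in unused cells, Claim 2.2 gives $c$ of them that are pairwise twins. If two of these start in the same cell, that cell alone becomes a group. Otherwise their $c$ cells become a group. At the end, at least $n_m-2Wc\ge n_m/2$ cells have been used.

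A one-cell group yields a loop with probability $q\ge cq^2$. A group of $c$ cells yields an edge with probability at least
$$\binom c2q^2(1-q)^{c-2}\ge c^2q^2/12 .$$
The groups are marked independently, so w.h.p. there are at least $n_mcq^2/48-\Lambda$ disjoint edges. If the test is silent, then
$$
n_mq^2\min\{n_m/W,\,1/q\}\lesssim\tau/\sqrt m+1 .
$$
Including the case $n_m<8W$, we obtain
$$
n_m\lesssim W+\frac{\sqrt W}{q}+\frac{\sqrt{W\tau}}{q\,m^{1/4}}+\frac{\tau}{q\sqrt m}.
$$
Multiply by $\sqrt m$ and recall that $\sqrt m\,n_m\le T/\sqrt m$. The inequalities
$$\min\{T/\sqrt m,\,x\sqrt m\}\le\sqrt{Tx},\qquad\min\{T/\sqrt m,\,xm^{1/4}\}\le T^{1/3}x^{2/3}$$
now give (3). $\square$

## C Analysis of the Algorithm

Fix a block and condition on the history before its start $t_0$. For the analysis, continue the block until round $T$ as if no test ever fired.

Let $\mathcal D$ consist of all the coins $b_t$, together with $(J_t,U_t,\ell_t)$ for the rounds with $b_t=0$. The forecasts at round $t$ depend only on the earlier part of $\mathcal D$. Given $\mathcal D$, the forecasts and visible sets are fixed. The variables $X_t$ with $b_t=1$ are then independent, have the correct means, and are independent of the marks. So Claim 2.3 applies conditionally on $\mathcal D$. Write $r_t(i)=\mu_t(i)-a_t(i)$.

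**Lemma C.1.** *Every arm satisfies $\mathbb E\sum_{t=t_0}^Tp_t(i)r_t(i)^2\le\Lambda\Gamma$. If $\gamma^2T\ge\Gamma$, the probability that some test fires in the block is at most $1/4$.*

*Proof.* A phrase is specified by a symbol, or by a length and a lag. So at most $(T^2+T+1)^z\le(T^4/2)^z$ sequences have complexity $z$, and the initial weights sum to at most 1.

The square loss on $[0,1]$ is $\frac12$-exp-concave. The standard bound for exponential weights [12, Chapter 3] gives, for every $\nu$,
$$
\sum_{\text{training }t}\big[(\ell_t(i)-a_t(i))^2-(\ell_t(i)-\nu_t)^2\big]\le8z(\nu)\log T .
$$
Given the past, round $t$ trains arm $i$ with probability $p_t(i)/(2k)$, independently of $\ell_t$. Taking expectations proves the first statement.

On the visible set of level $\Delta$ we have $q_\Delta\le p_t(i)$. A test that fires on $[t_0,t]$ also fires on $[t_0,T]$. There are at most $\Lambda$ pairs $(i,\Delta)$. By Claim 2.3(1), the probability of firing is at most $\Lambda(2\Lambda^2\Gamma/\tau+T^{-10})$. This is at most $1/4$ when $\gamma^2T\ge\Gamma$, where for the last term we use that the number of pairs is in fact at most $k(1+\log_2T)$. $\square$

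Define the *relevant error* of round $t$ by
$$
y_t=\max\{|r_t(i)|:\ g_t(i)\le2|r_t(i)|\}.
$$
An optimal arm always qualifies. Call the first qualifying arm that attains the maximum the *culprit*.

**Lemma C.2.** *For every round and arm,*
$$
g_t(i)\le2\hat g_t(i)+4y_t,\qquad\hat g_t(i)\le\tfrac32g_t(i)+2y_t .\tag{5}
$$

*Proof.* Drop the index $t$. By definition, $|r(i)|\le y+g(i)/2$ for every $i$, and $|r(i^*)|\le y$ for an optimal arm $i^*$. Hence
$$g(i)\le\hat g(i)+|r(i)|+|r(i^*)|\le\hat g(i)+g(i)/2+2y,$$
which is the first inequality.

An arm $j$ minimizing $a$ has $g(j)\le|r(j)|+y$. Either $j$ qualifies or $g(j)>2|r(j)|$, and in both cases $|r(j)|\le y$. The second inequality follows from $\hat g(i)\le g(i)+|r(i)|+|r(j)|$. $\square$

**Lemma C.3.** *With probability at least $1-1/T$, the following holds for every $\sigma\ge t_0$. If no test fires on $I=[t_0,\sigma]$, then $\sum_{t\in I}y_t\lesssim\gamma T+\Psi$.*

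*Proof.* Let $K$ be the least power of two that is at least $64k\Lambda$. For a level $\theta$ and an arm $i$, let $F^\circ_{i,\theta}$ be the set of rounds with culprit $i$ and $\theta<y_t\le Kθ$. Let $F_{i,\theta}$ be its subset with $b_t=1$.

Membership of $t$ in $F^\circ_{i,\theta}$ is determined before $b_t$ is drawn. For $s<t$, membership of $s+u$ in $F_{i,\theta}$ is determined before $b_{t+u}$ is drawn. By Azuma's inequality, w.h.p. the following hold for all $i,\theta,\sigma$ and all pairs of windows:

$$
|F_{i,\theta}\cap I|\ge\tfrac12|F^\circ_{i,\theta}\cap I|-\Lambda\sqrt T,\tag{6}
$$

$$
\#\{u<m:s+u\in F_{i,\theta},\ b_{t+u}=1\}\ge\tfrac12|F_{i,\theta}\cap w_s|-\sqrt{\Lambda m}.\tag{7}
$$

Condition on such a $\mathcal D$ and fix $\sigma$. We take a union bound over $\sigma$ at the end.

**Choosing the error scale.** Let $N(\theta)=\#\{t\in I:y_t>\theta\}$. Choose the level $\theta$ that maximizes $\theta N(\theta)$, and put $N=N(\theta)$. Since $y_t\le\gamma+\sum_{\text{levels }\theta'<y_t}\theta'$, we have
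$$\sum_{t\in I}y_t\le\gamma T+\Lambda\theta N .$$
By maximality, $F'=\{t\in I:y_t>K\theta\}$ has at most $N/K$ elements. So some arm $i$ has $|F^\circ_{i,\theta}\cap I|\ge N/(2k)$. With $F=F_{i,\theta}\cap I$, inequality (6) gives
$$
|F|-8\Lambda|F'|\ge N/(8k)-\Lambda\sqrt T.\tag{8}
$$

**Checking visibility.** Consider the tests for arm $i$ at level $\Delta=\min\{8K\theta,1\}$. On $F$ we have $g_t(i)\le2K\theta$. By (5), this gives $\hat g_t(i)\le5K\theta$, so $F\subseteq O$.

Now let $w_s,w_t$ be twins. Suppose that $s+u\in F$, $b_{t+u}=1$, $t+u\notin F'$ and $\|\mu_{s+u}-\mu_{t+u}\|_\infty\le\theta$. Then $g_{t+u}(i)\le(2K+2)\theta$. By (5), $\hat g_{t+u}(i)\le8K\theta$, so $t+u\in O$. At most $2/\theta$ offsets violate the condition on the means. Together with (7), this proves (2).

**Applying the tests.** Here $1/q_\Delta\lesssim\theta/\gamma$ and $\tau\lesssim\gamma^2T$. Put $x=\theta N/T$, and note that $x\le\theta$. The term $\sqrt T$ in (8) is harmless, since $\theta^2\sqrt T\le\gamma\theta T$.

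Because $\theta^2|F|\le E(I)$, Claim 2.3(2) gives
$$
x\theta\lesssim\gamma\theta+\big(1+\min\{S,T^{1/3}V^{2/3}\}\big)/T .
$$
Using $x\le\theta$, we get $xT\lesssim\gamma T+\min\{\sqrt{TS},T^{2/3}V^{1/3}\}$.

Claim 2.3(3), together with $\gamma T\ge B$, gives
$$
x\theta\lesssim\gamma\theta+(W/T)^{1/2}+\theta^{1/2}W^{1/4}B^{-1/2}+\theta^{2/3}(W/T)^{1/3}.
$$
Depending on which term is largest, $x\le\theta$ yields one of
$$x\lesssim\gamma,\qquad x^2\lesssim(W/T)^{1/2},\qquad x^{3/2}\lesssim W^{1/4}B^{-1/2},\qquad x^{4/3}\lesssim(W/T)^{1/3}.$$
Hence $xT\lesssim\gamma T+T^{3/4}W^{1/4}+TW^{1/6}B^{-1/3}$. Both bounds on $xT=\theta N$ hold, which proves the lemma. $\square$

*Proof of Theorem 2.4.* By (5), round $t$ costs at most $2\Delta_t(i_t)+4y_t$. A pull in step 5 has $\Delta_t(i_t)=\gamma$. The marks are independent of the forecasts. Given the forecasts and $J_t=i$, step 3 or step 4 applies with probability at most
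$$p_t(i)+\sum_{\Delta\ge\Delta_t(i)}2\Lambda q_\Delta\le(1+2\Lambda)\gamma/\Delta_t(i).$$
Thus $\mathbb E\sum_{t=t_0}^T\Delta_t(i_t)\lesssim\gamma T$.

If $\gamma<1$, the tests are silent up to the last round of the block, so Lemma C.3 bounds the block's expected regret by $\tilde O(\gamma T+\Psi)$. If $\gamma=1$, this bound is trivial.

Let $\gamma^*$ be the first value in the doubling sequence with $\gamma^2T\ge\Gamma$ or $\gamma=1$. By Lemma C.1, the value $2^j\gamma^*$ is reached with probability at most $4^{-j}$. Summing over blocks gives
$$\mathbb E\mathcal R_T\lesssim\gamma^*T+\Psi\lesssim B+\sqrt{T\Gamma}+\Psi .$$
Lemma A.1 and $T^{2/3}W^{1/3}\le T^{3/4}W^{1/4}$ show that $\sqrt{T\Gamma}\lesssim B+\Psi$. This proves the first statement.

For the second, suppose $y_t>\gamma$. By (5), the culprit has $\Delta_t(i)\le10y_t$, so $y_t\le10p_t(i)r_t(i)^2/\gamma$. By Lemma C.1, each block then costs $\tilde O(\gamma T+\Gamma/\gamma)$. If $B\ge T^{2/3}W^{1/3}$, then $T\Gamma\lesssim B^2$, so this cost is $\tilde O(\gamma T)$ and $\gamma^*T\lesssim B$. The same summation finishes the proof. $\square$

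## D Lower Bounds

Fix $\delta\in(0,1]$. Arm 1 always has loss $1/2-\delta/4$, and any arms beyond the second have loss 1. Arm 2 has loss $(1+Y_t)/2$, where $Y_t\in\{-1,1\}$ has mean $\delta\zeta_t$. The *null* environment has $\zeta\equiv0$. Let $n=\lceil32B/\delta\rceil\le33B/\delta$.

**Lemma D.1.** *Let $\zeta\in\{-1,1\}^T$ be random, with the same law as $-\zeta$, and let $n\le T/4$. Suppose that no procedure making at most $n$ adaptive queries to $(Y_t)$ distinguishes this mixture from the null with advantage above $1/4$. Then some $\zeta$ in the support forces expected regret at least $\delta T/128$.*

*Proof.* Under the null, each pull of arm 2 costs $\delta/4$. So the algorithm makes $n$ such pulls with probability at most $1/8$. Under the mixture, this probability is at most $3/8$.

By symmetry, with probability at least $1/2$, at least half of the signs are negative. So with probability at least $1/8$, at least $T/4$ rounds have $\zeta_t=-1$ while arm 2 is not pulled. Each such round costs at least $\delta/4$. $\square$

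*Proof of Theorem 2.5, part 1.* Set $m=\lceil4T/W\rceil$, $\delta=(2m)^{-1/4}$ and $L=8n$. Draw $L$ independent uniform words in $\{-1,1\}^m$. Divide time into blocks of length $m$, and fill each block with the word of an independent uniform label in $[L]$.

Use lag 1 in the first occurrence of each word, and copy that occurrence in later blocks. This gives
$$W_T\le T/m+1+Lm\delta\le W/4+1+1320BT/W\le W .$$
The assumptions also give $n\le T/4$.

Reveal the whole noisy block whenever one of its rounds is queried. Given the words, the blocks are i.i.d., so it suffices to compare the laws of $n$ blocks.

Condition on the earlier blocks and their labels. Let $\bar\zeta_{c,u}$ be the posterior mean of letter $u$ of word $c$. The next block has density $L^{-1}\sum_c\prod_u(1+\delta\bar\zeta_{c,u}Y_u)$ relative to the null. Its chi-square divergence from the null is therefore
$$
L^{-2}\sum_{c,c'}\Big[\prod_{u=1}^m(1+\delta^2\bar\zeta_{c,u}\bar\zeta_{c',u})-1\Big].
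$$
Given the labels, the variables $\bar\zeta_{c,u}$ are independent and centered. So the terms with $c\ne c'$ have mean zero.

If label $c$ has appeared $n_c$ times, the observations carry at most $n_c\delta^2$ nats about each of its letters. Pinsker's inequality gives $\mathbb E[\bar\zeta_{c,u}^2\mid\text{labels}]\le2n_c\delta^2$. Since $2m\delta^4=1$, the expected divergence is at most
$$L^{-1}(\mathbb Ee^{n_c}-1)\le L^{-1}\big(e^{(e-1)n/L}-1\big)\le4n/L^2 .$$

By convexity and the chain rule, the KL divergence of all $n$ blocks is at most $4n^2/L^2=1/16$. Their total variation distance is thus below $1/4$. Lemma D.1 applies, with $\delta\ge(W/(10T))^{1/4}$. $\square$

In part 2 the patterns may be long, so we cannot reveal them whole. Consider instead an array with a hidden sign at each (row, column) pair. In world 0, the signs are independent and uniform. In world 1, each row copies one of $L$ independent uniform words, chosen by an independent uniform label. *Reading* an entry returns $M$ independent variables in $\{-1,1\}$, each with mean $\delta$ times its sign.

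**Lemma D.2.** *Let $n\ge3$ and $\eta=M\delta$, with $10\eta^4\log n\le1$. A procedure that adaptively reads at most $n$ distinct entries distinguishes the two worlds with advantage at most*
$$C\big[(n\eta^4\log n)^2+n^{3/2}\big]/L,$$
*where $C$ is an absolute constant.*

*Proof.* We may assume that the procedure is deterministic and that $n^{3/2}/L$ is below a small constant. We work in world 0.

Relative to its law in that world, a reading with sign $\zeta$ has density $1+\zeta y$, where $y$ is a centered function of the reading. We have $|y|\le\tanh(M\operatorname{artanh}\delta)\le\eta$. For a pair $e$ of rows, let $\Pi_e=\prod(1+yy')$, where the product is over the columns read in both rows. Number the rows in the order in which they are first read. Then each $\Pi_e$ is a martingale starting at 1.

Let $s=\lfloor1/(10\eta^4\log n)\rfloor$. Stop $\Pi_e$ once it has $s$ factors or exceeds 2, and call the stopped value $\Pi_e^\circ\le3$. We need three estimates.

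- At most $n/s$ rows are read $s$ times. So at most $(n/s)^2$ pairs stop because of their number of factors.
- By the maximal Azuma inequality, a pair exceeds 2 within $s$ factors with probability at most $\exp(-(\log2)^2/(2s\eta^4))\le n^{-2}$.
- The martingale $\sum_e(\Pi^\circ_e-1)$ has at most $n$ steps, each of size at most $2n\eta^2\le n$. So its expected absolute value is at most $n^{3/2}$.

Let $\tilde\Pi_e=0$ for stopped pairs, and $\tilde\Pi_e=\Pi_e$ otherwise. Writing $(\cdot)_-$ for the negative part, the three estimates give
$$
\mathbb E\Big(\sum_e(\tilde\Pi_e-1)\Big)_-\le n^{3/2}+3(n/s)^2+3.\tag{9}
$$

Let $\mathcal L$ be the likelihood ratio of the transcript, and let $N\le n$ be the number of rows read. Keep only the labelings in which the coincidences among these rows form a matching $\mathcal M$. Such a labeling contributes $\prod_{e\in\mathcal M}\Pi_e$. The matching $\mathcal M$ has probability at least $p_0L^{-|\mathcal M|}$, where
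$$p_0=\prod_{j<N}(1-j/L)\ge\exp\Big(-\tbinom N2/L-n^3/L^2\Big).$$
With $x_e=\tilde\Pi_e/L\le3/L$, it follows that
$$
\mathcal L\ge p_0\sum_{\mathcal M}\prod_{e\in\mathcal M}x_e\ge p_0\,(1-9n^3/L^2)\prod_e(1+x_e).
$$
For the last step, include each pair independently with probability $x_e/(1+x_e)$. A union bound over intersecting pairs shows that the result is a matching with probability at least $1-9n^3/L^2$.

Thus $\log\mathcal L\ge L^{-1}\sum_e(\tilde\Pi_e-1)-O(n^3/L^2)$. The total variation distance is $\mathbb E(1-\mathcal L)_+\le\mathbb E(\log\mathcal L)_-$, and (9) completes the proof. $\square$

*Proof of Theorem 2.5, part 2.* If $WB^4>T^3$, the statement follows from part 1. So assume $WB^4\le T^3$, and set
$$
h=\lceil\sqrt{\log T}\rceil,\qquad A=\lceil T^{1/h}\rceil,\qquad L=\Big\lfloor\frac W{2hA}\Big\rfloor,\qquad\delta=e^{-2\sqrt{\log T}}\,W^{1/6}B^{-1/3}.
$$

**The environment.** Write $t-1$ in base $A$ as $(u_1,\dots,u_h)$, with the most significant digit first. Draw independent uniform tables $f_j:[L]\times\{0,\dots,A-1\}\to[L]$. Define states by $s_0=1$ and $s_j=f_j(s_{j-1},u_j)$. Let $\zeta_t=\varphi(s_h)$, where $\varphi:[L]\to\{-1,1\}$ is uniformly random.

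Each digit prefix corresponds to an interval of rounds. If an earlier prefix of the same length has the same state, this interval is a single copied phrase. Otherwise we split it into its children, or keep it as a single round if it has none. At most $L$ prefixes of each length are split. Hence $z(\mu)\le hLA$, and $W_T\le W$.

**The hybrids.** For $0\le j\le h$, define $P_j$ by $\zeta_t=\varphi_j(s_j,u_{j+1},\dots,u_h)$, where $\varphi_j$ is a uniformly random sign function. Under $P_0$ the observations have exactly the null law, and $P_h$ is our mixture.

To compare $P_{j-1}$ and $P_j$, regard $(s_{j-1},u_j)$ as a row and $(u_{j+1},\dots,u_h)$ as a column. The two hybrids are then worlds 0 and 1 of Lemma D.2. A distinguisher simulates $f_1,\dots,f_{j-1}$ itself, drawing each table entry when it is first needed.

It evaluates at most $n$ entries of each table. Except with probability $hn^3/L^2$, no three evaluated entries of one table are equal. On this event, induction on $j$ shows that at most $2^j$ queried prefixes of length $j$ share a state. So at most $M=2^h$ queried rounds use the same array entry, and one reading serves them all.

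Summing over $j$, the advantage against the null is at most
$$
Ch\,\frac{(n\eta^4\log n)^2+n^{3/2}}{L}+\frac{2h^2n^3}{L^2},\qquad\eta=2^h\delta .
$$

**The parameters.** Since $W\le T\le B^2$, we have $\eta\le2e^{-1.3\sqrt{\log T}}$. So the hypothesis of Lemma D.2 holds for large $T$. Using $n\le33B/\delta$ and $A\le2e^{\sqrt{\log T}}$, we get
$$
\frac{(n\eta^4\log n)^2}{L}\le(\log T)^{O(1)}e^{-5\sqrt{\log T}},
$$
$$
\frac{n^{3/2}}{L}\le T^{o(1)}B^2W^{-5/4}\le T^{3/2+o(1)}W^{-7/4}\le T^{-1/32+o(1)} .
$$
The advantage therefore tends to zero, and $n\le T/4$. Lemma D.1 gives regret at least $\delta T/128$. $\square$

## E Discussion and Conclusion

Slow change is not needed for sublinear dynamic regret without prior knowledge. For fixed $k$, it suffices that the recurrent variation is below $T$ by a large enough polylogarithmic factor. This guarantee is compatible with the optimal rates for slowly changing environments, up to logarithms. Its exponent is $1/3$ when the recurrent variation is known and $1/4$ when it is not. It falls to $1/6$ if the stationary regret must remain $\tilde O(\sqrt T)$.

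Three questions remain open. The tests run in polynomial time, but the forecaster does not, and we do not know whether an efficient algorithm attains these exponents. The lower bounds determine the trade-off only in the range stated in Theorem 2.5. Finally, our dependence on $k$ is polynomial and has not been optimized, so it is worse than that of algorithms designed for $S_T$ or $V_T$ alone.
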